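# Minimal Order of Adaptive Observers with Perturbation Annihilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers with perturbation annihilation use a sliding window, so they need a delay line and leave a residual error. This paper determines, up to constants, how many integrators are needed to replace all window lengths at once. The systems considered are nonlinear, have $q$ unknown parameters and as many outputs as perturbations, and meet matching, boundedness and excitation conditions. The parametric error is required to be at most $\varepsilon(T)$ whenever, for all $\tau\le T$, the correlation integral of the perturbation over the last $\tau$ seconds is bounded by a concave sublinear function $\psi(\tau)$. The minimal order is shown to be proportional to $q$ times the least number of straight lines whose lower envelope passes between $\psi(T)$ and a constant multiple of $T\varepsilon(T)$. Hence a finite order allows $\varepsilon(T)\to0$ if and only if $\psi$ is bounded. For a periodic multisine test signal, a second result needs no prescribed rate. One time-invariant finite-dimensional observer with bounded state converges exactly, from every initial state, for all perturbation spectra separated from the test frequencies. No such observer exists if the frequencies are only required to be different.

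## I. Introduction

An adaptive observer reconstructs the state of a system together with its unknown parameters. Without perturbations, exponential convergence is obtained by regressor extension [1] or by dynamic regressor extension and mixing (DREM) [2]. A bounded perturbation generally biases these estimates.

A. Glushchenko and K. Lastochkin [3], [4] reduce the bias by means of regressor elements that are uncorrelated with the perturbation. Their observer averages the regression over a window of length $T$, and its steady-state error tends to zero as $T\to\infty$. The recent development [5] also ensures convergence to a neighborhood defined by $T$. Exact convergence is obtained in [6], [7] by averaging with a weight of order $1/t$, but such laws react more slowly the longer they have been running. These results leave the following question.

**Q.** Can a finite-dimensional observer remove the residual error and keep its ability to adapt? If it cannot, what order does a given accuracy require?

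The answer depends on the growth of the correlation integral, which the independence condition of [3] only requires to be sublinear. Under the assumptions of Section II, three results are proved.

1. For an error bound that depends only on the windows ending at the current time, the minimal order lies between $qm_--n$ and $(2q+3)m_++N_0$. Here $n$ is the system order, $N_0$ is the order of fixed filters, and $m_\pm$ are the same geometric count, taken for two constant multiples of the required accuracy.
2. Such a bound can tend to zero with a finite order exactly when the envelope of the correlation integral is bounded. For growth $\tau^\alpha$, $0<\alpha<1$, keeping the optimal transient within a large fixed factor down to the accuracy $\varepsilon_\theta$ takes an order proportional to $q\ln(1/\varepsilon_\theta)$.
3. For a periodic multisine test signal, the absence of common frequencies does not suffice for exact global convergence of a time-invariant finite-dimensional observer with bounded state. A positive distance between the spectra does suffice, and it need not be known.

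Several known ideas are used. The estimation law combines a dead zone [8], gain resetting [9] and a data-driven step size, as in [10]. Its phase variable, which makes the rate uniform over all initial states, appears to be new. Copies of the law are combined by a version of Lepski's rule [11]; a related window selection with stored data is used for differentiation in [12]. The Borsuk–Ulam theorem is applied as in the theory of nonlinear widths [13]. Geometrically growing blocks are used in [14] to bound the number of bits needed for sliding-window counting. Bit counts do not bound the order of a differential equation, whose states are real numbers.

Section II states the problem, Section III contains the results and proofs, and Section IV treats the Duffing oscillator.

**Notation.** $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{sym}X=(X+X^\top)/2$. The first coordinate vector is $\mathbf e_1$. The spectrum of a bounded signal on $\mathbb R$ is the support of its distributional Fourier transform.

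## II. Problem Statement

The system of [3] is considered, with as many outputs as perturbations:

$$\dot x=Ax+\phi(y,u)+G(y,u)\theta+D\delta,\qquad y=Cx. \tag{1}$$

Here $x\in\mathbb R^n$, $y,\delta\in\mathbb R^p$, $\theta\in\mathbb R^q$, and the known maps $\phi,G$ are $C^1$. The input $u$ is a fixed known $C^1$ signal, bounded together with its derivative.

Compact sets $D_x,D_\theta$ and a number $\delta_{\max}>0$ are given. A *motion* is a solution of (1) on $[0,\infty)$ with constant $\theta\in D_\theta$, $x(t)\in D_x$ and $|\delta|,|\dot\delta|\le\delta_{\max}$.

**Assumption 1.** *The matrix $D$ has rank $p$, and there are $L$, $M$, $P>0$, $Q>0$ such that, with $A_L=A+LC$,*

$$A_L^\top P+PA_L=-Q,\qquad D^\top P=MC. \tag{2}$$

**Assumption 2.** *There are $x^\circ$, $\theta^\circ$ and $\rho>0$ such that the ball $|\theta-\theta^\circ|\le\rho$ lies in $D_\theta$ and the following holds. For a continuous $\vartheta(t)$ with values in this ball, let $x^\vartheta$ solve (1) with $\theta=\vartheta(t)$, $\delta=0$ and $x(0)=x^\circ$. Then the $\rho$-neighborhood of $x^\vartheta(t)$ lies in $D_x$ for all $t\ge0$.*

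The filters

$$\dot\varpi=A_L\varpi+\phi-Ly,\qquad \dot\Omega=A_L\Omega+G, \tag{3}$$

with zero initial states, give the regression

$$z=\varphi^\top\theta+w,\qquad z=y-C\varpi,\quad \varphi^\top=C\Omega. \tag{4}$$

Here $w=Cx_w$, where $x_w=x-\varpi-\Omega\theta$ obeys $\dot x_w=A_Lx_w+D\delta$. These signals are bounded uniformly over the motions.

Let the *instrument* $Z(t)\in\mathbb R^{q\times p}$ be a continuous function of $u(t)$. The vector $u$ may be augmented with known signals, such as the regressor elements that do not depend on $y$.

**Assumption 3.** *There are $T_e,t_e>0$ such that, for every motion and all $t\ge t_e$,*

$$\frac1{T_e}\int_t^{t+T_e}\operatorname{sym}(Z\varphi^\top)\,ds\ge3I. \tag{5}$$

Assumption 1 is the matching condition of [3]. Assumption 2 holds near any exponentially stable periodic motion inside $D_x$ whose parameter is interior to $D_\theta$. Assumption 3 takes the place of the excitation conditions C1 and C3 of [3]; the number 3 only fixes the scale of $Z$.

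An *observer of order $N$* is a system

$$\dot\xi=F(t,\xi,y),\qquad \hat\theta=H(t,\xi,y),\qquad \xi(0)=\xi_0\in\mathbb R^N, \tag{6}$$

whose solution exists along every motion. The map $F$ is continuous and locally Lipschitz in $\xi$, and $H$ is arbitrary. The parametric error is $\tilde\theta=\hat\theta-\theta$.

The independence condition of [3] asks that the correlation over the window $[t-T,t]$ be $o(T)$. It is quantified by an *envelope*: a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)>0$ and $\psi(\tau)=o(\tau)$.

Given a positive nonincreasing function $\varepsilon$, the goal is to ensure, for every motion and all $t\ge T>0$, that

$$\left|\int_{t-\tau}^tZw\,ds\right|\le\psi(\tau)\quad\forall\tau\in[0,T]\qquad\Longrightarrow\qquad|\tilde\theta(t)|\le\varepsilon(T). \tag{7}$$

A sliding window gives a bound of this kind for one value of $T$, whereas (7) asks for all values at once. The least order of an observer satisfying (7) is denoted by $N(\psi,\varepsilon)$. It is infinite if there is no such observer.

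Finally, let $m(\psi,\varepsilon)\in\{0,1,\dots,\infty\}$ be the least number of affine majorants $\ell_k+\nu_k\tau$ of $\psi$ on $[0,\infty)$ such that

$$\min_k\,(\ell_k+\nu_kT)\le T\varepsilon(T)\qquad\text{whenever }\varepsilon(T)<1. \tag{8}$$

Every such majorant has $\ell_k\ge\psi(0)$ and $\nu_k\ge0$.

## III. Main Result

State reconstruction reduces to parameter estimation by a standard unknown-input construction [15]. Since $D^\top PD=MCD$, the matrix $CD$ is invertible. Put $\Pi=I-D(CD)^{-1}C$. For $\eta\in\ker C$ we have $\eta^\top PD=0$ and $A\eta=A_L\eta$. Therefore the system

$$\dot\eta=\Pi(A\eta-v),\qquad\eta\in\ker C, \tag{9}$$

satisfies $\frac d{dt}\eta^\top P\eta=-\eta^\top Q\eta-2\eta^\top Pv$ and is exponentially stable. The error of the state estimate

$$\hat x=\xi_x+D(CD)^{-1}y,\qquad\dot\xi_x=\Pi(A\hat x+\phi+G\hat\theta),\qquad\xi_x\in\ker C, \tag{10}$$

obeys (9) with $v=-G\tilde\theta$. In particular, it tends to zero when $\tilde\theta$ does.

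### A. Estimation without a sliding window

The regression (4) is extended by the filters

$$\dot Y=\omega_0(Zz-Y),\qquad\dot\Phi_0=\omega_0(Z\varphi^\top-\Phi_0), \tag{11}$$

with zero initial states. Define

$$\Phi=\Phi_0+\big(1-\lambda_{\min}(\operatorname{sym}\Phi_0)\big)_+I,\qquad f=Y-\Phi\theta.$$

The matrix $Z\varphi^\top$ differs from its moving average in (5) by the derivative of a bounded function, which contributes $O(\omega_0)$ to $\Phi_0$. Thus, for a small fixed $\omega_0>0$, we have $\Phi=\Phi_0$ after a time common to all motions. Also, $f_0=Y-\Phi_0\theta$ is bounded and satisfies $f_0-Zw=-\dot f_0/\omega_0$. Hence there are constants $\Lambda\ge1$ and $c_f$ such that, for every motion and all times,

$$\operatorname{sym}\Phi\ge I,\qquad|\Phi|\le\Lambda,\qquad\left|\int_s^t(f-Zw)\right|\le c_f. \tag{12}$$

We take $\Lambda=2+2\sup|Z\varphi^\top|$, the supremum being over all motions and times.

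Let $g$ be the 3-periodic function equal to $\sin^2\pi\chi$ on $[0,1]$ and to zero on $[1,3]$. For $\ell,\mu>0$, the following law is proposed:

$$\begin{aligned}
r&=Y-\Phi\hat\theta,&\sigma&=\frac{|r|}{3\ell}(|e|-2)_+,\\
\dot{\hat\theta}&=\kappa r,&\kappa&=\gamma\,g(\chi+1),\\
\dot e&=r/\ell-\sigma e,&\dot\chi&=\sigma/\mu,\\
\dot\gamma&=-\gamma^2+g(\chi)\dot\chi^2.
\end{aligned} \tag{13}$$

Its states are $\hat\theta\in\mathbb R^q$, $e\in\mathbb R^q$ with $|e|\le3$, $\gamma\ge0$, and the phase $\chi$ modulo 3. When the phase is realized as a rotation of the unit circle in $\mathbb R^2$, the law is locally Lipschitz and has order $2q+3$.

The phase advances only while the integrated residual $e$ lies outside a dead zone. The gain is reset for $\chi\in[0,1]$, decays for $\chi\in[1,2]$, and is applied to the estimate for $\chi\in[2,3]$. The time spent in the middle interval measures the current error and so sets a suitable gain.

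The constraints on $e$ and $\gamma$ are invariant. Moreover,

$$|\tilde\theta|\le\max\{|\tilde\theta(0)|,\sup|f|\},\qquad\gamma\le\max\{\gamma(0),\sup\dot\chi\}.$$

Hence the solutions exist for all $t$ and are bounded.

A varying $\ell$ is allowed in the next lemma for later use. Put

$$\beta=\gamma^2g(\chi+1)+\gamma\,|g'(\chi+1)|\,\dot\chi.$$

Since $g(\chi)g(\chi+1)=0$, we have $\kappa^2\le\beta$ and $|\dot\kappa|\le\beta$.

**Lemma 1.** *There are $\mu$ and $c$, depending only on $\Lambda$, with the following property. Suppose that on $[t_0,t_1]$ we have $\operatorname{sym}\Phi\ge I$ and $|\Phi|\le\Lambda$, that $\ell$ is a nondecreasing $C^1$ function with values in $[\ell_0,2\ell_0]$, and that*

$$\left|\int_s^{t_1}f\right|\le\ell_0/2\qquad\forall s\in[t_0,t_1].$$

*Then, for any state of (13) at time $t_0$,*

$$|\tilde\theta(t_1)|\le\frac{c\,\ell_0}{t_1-t_0},\qquad\int_{t_0}^{t_1}\beta\le3\sup\gamma+\frac c{\ell_0}\sup|\tilde\theta|. \tag{14}$$

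*Proof.* Let $\mu\ge16$ and $b=\mu\ell_0$. The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\Lambda$, and not on $\mu$.

Put $W(s)=-\int_s^{t_1}f$ and $W_\ell(s)=-\int_s^{t_1}f/\ell$. Integration by parts gives $|W_\ell|\le1$. The vector $\bar e=e-W_\ell$ satisfies

$$|\bar e|\le4,\qquad\dot{\bar e}=-\Phi\tilde\theta/\ell-\sigma e,$$

and $\bar e^\top e\ge2$ whenever $\sigma>0$. Integrating the derivatives of $|\bar e|^2/2$ and of $\bar e$ gives

$$\mu\,[\chi(t)-\chi(s)]\le4+\frac{2\Lambda}{\ell_0}\int_s^t|\tilde\theta|, \tag{15}$$

$$\left|\int_s^t\Phi\tilde\theta/\ell\right|\le8+3\mu\,[\chi(t)-\chi(s)], \tag{16}$$

where $\chi$ is lifted to a nondecreasing real function.

The interval $[t_0,t_1]$ splits into finitely many alternating stages. In a *hold stage*, $\chi\in[0,2]$ modulo 3 and $\tilde\theta$ is constant. In an *update stage*, $\chi\in[2,3]$ and $\dot\gamma=-\gamma^2$. A stage is *complete* if the phase crosses its whole range.

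The variable $\zeta=\tilde\theta-\kappa W$ obeys

$$\dot\zeta=-\kappa\Phi\zeta-(\kappa^2\Phi+\dot\kappa I)W. \tag{17}$$

On a part $[s,t]$ of an update stage, $\kappa\le\gamma(s)$ and $\int_s^t\beta\le3\gamma(s)$. Therefore

$$\tilde\theta(t)=\Psi\,\tilde\theta(s)+O(\ell_0\gamma(s)),\qquad|\Psi|\le e^{-\int_s^t\kappa},\qquad|\Psi-I|\le\Lambda\int_s^t\kappa, \tag{18}$$

where $\Psi$ is the transition matrix of $-\kappa\Phi$.

*Step 1: a long stage ends with a small error.* If $[s,t]$ lies in one stage, then

$$(t-s)\,|\tilde\theta(t)|\lesssim b. \tag{19}$$

Within one stage, the right-hand side of (16) is at most $7\mu$. For a hold stage, (19) follows by taking the scalar product with the constant vector $\tilde\theta$.

For an update stage, put $\Delta=t-s$, $s'=t-\Delta/(4\Lambda^2)$ and $v=\tilde\theta(s')$. Then $\gamma(s')\le2/\Delta$ and $\int_{s'}^t\kappa\le1/(2\Lambda^2)$. By (18), on $[s',t]$,

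$$|\tilde\theta-v|\le\frac{|v|}{2\Lambda}+O(\ell_0/\Delta),\qquad v^\top\Phi\tilde\theta\ge\frac{|v|^2}2-O(|v|\ell_0/\Delta).$$

Now (16) gives $\Delta|v|\lesssim b$, and (19) follows.

*Step 2: the gain is not too large.* Let an update stage start at $s$ with $a=|\tilde\theta(s)|$, and suppose the phase crossed all of $[1,2]$ in the preceding hold stage. By (15), $a>0$ and that crossing took a time $\gtrsim b/a$. Since $\dot\gamma=-\gamma^2$ during the crossing, (18) gives, throughout the update stage,

$$\gamma(s)\lesssim a/b,\qquad|\tilde\theta(t)|\le\Big(e^{-\int_s^t\kappa}+O(1/\mu)\Big)a\le2a. \tag{20}$$

The last inequality holds for large $\mu$.

*Step 3: every full turn contracts the error.* Consider a complete hold stage with error norm $a$, followed by a complete update stage with final error norm $a'$. Let $\Delta$ be their total duration. By the Cauchy–Schwarz inequality, over the crossing of $[0,1]$,

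$$\int g(\chi)\dot\chi^2\,dt\ge\frac1\Delta\left(\int_0^1\sqrt g\right)^2=\frac4{\pi^2\Delta}.$$

The maximum $\bar\gamma$ of $\gamma$ during that crossing thus satisfies $\bar\gamma+\bar\gamma^2\Delta\ge4/(\pi^2\Delta)$, so $\bar\gamma\ge1/(4\Delta)$. As $\dot\gamma\ge-\gamma^2$,

$$\gamma\ge\frac1{5\Delta}\quad\text{throughout the update stage.} \tag{21}$$

Suppose $a'>a/2$. Then $\Delta\lesssim b/a$ by (19). By (15) and (20), crossing $[9/4,11/4]$ takes a time $\gtrsim b/a$, and $g(\chi+1)\ge1/2$ there. Hence $\int\kappa\gtrsim1$ over the update stage. Fixing $\mu$ large enough in (20), we obtain in all cases

$$a'\le\lambda a,\qquad\lambda=\lambda(\Lambda)\in[1/2,1). \tag{22}$$

*Step 4: summation.* Let $s_0$ be the first time in $[t_0,t_1]$ at which $\chi\equiv0\pmod3$, or $s_0=t_1$ if there is none. Put $E=|\tilde\theta(t_1)|$.

If $s_0<t_1$, let $a_1,\dots,a_J$ be the error norms in the hold stages after $s_0$. By (20) and (22), $E\le2\lambda^{J-j}a_j$ for every $j$. Applying (19) to each stage and summing the geometric series gives

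$$(t_1-s_0)E\lesssim b,\qquad E\le2|\tilde\theta(s_0)|.$$

Both inequalities are trivial if $s_0=t_1$.

It remains to show that $(s_0-t_0)|\tilde\theta(s_0)|\lesssim b$. The interval $[t_0,s_0]$ contains at most one hold stage, followed by at most one update stage. If it contains only one stage, (19) applies. Otherwise (19) handles the update stage, and the hold stage has a duration $\Delta_0$ and an error norm $a_0\lesssim b/\Delta_0$. There are two cases.

- If the hold stage starts with $\chi\le1$, then $|\tilde\theta(s_0)|\le2a_0$ by (20).
- Otherwise $\dot\gamma=-\gamma^2$ throughout it. Then $\gamma\le1/\Delta_0$ at its end, and (18) gives $|\tilde\theta(s_0)|\le a_0+O(\ell_0/\Delta_0)$.

In both cases $\Delta_0|\tilde\theta(s_0)|\lesssim b$, which proves the first inequality in (14).

For the second, the update stage before $s_0$ contributes at most $3\sup\gamma$. By (20), the later ones contribute $O(a_j/b)$ each, and (22) bounds their sum. ∎

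Several copies of (13), one for each line in (8), achieve the goal.

**Theorem 1.** *Let Assumptions 1 and 3 hold. There is $K$, depending only on the system data, $Z$ and $\psi(0)$, such that*

$$N(\psi,\varepsilon)\le N_0+(2q+3)\,m(\psi,\varepsilon/K),\qquad N_0=(n+q)(q+1). \tag{23}$$

*When the right-hand side is finite, the observer can be chosen with bounded state and with no dependence on time other than through $u$.*

*Proof.* Take $m=m(\psi,\varepsilon/K)<\infty$ lines as in (8). By minimality, they can be ordered so that $\ell_1<\dots<\ell_m$ and $\nu_1>\dots>\nu_m$. Then the numbers $\tau_k=\ell_k/\nu_k\in(0,\infty]$ increase.

The observer consists of (3), (11) and $m$ copies of (13). The $k$th copy has the constant parameter $\ell=(4+2c_f/\psi(0))\ell_k$ and the estimate $\hat\theta_k$.

Suppose the premise of (7) holds. Since $\psi\le2\ell_k$ on $[0,\tau_k]$, (12) shows that Lemma 1 applies to the last $\min\{T,\tau_k\}$ seconds. Thus, for a constant $c_1$,

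$$|\hat\theta_k(t)-\theta|\le c_1\max\{\ell_k/T,\nu_k\}. \tag{24}$$

Let $\mathcal P_k$ be the projection onto the ball with center $\hat\theta_k(t)$ and radius $c_1\nu_k$. Let $\mathcal P_0$ be the projection onto a fixed ball containing $D_\theta$. The output is

$$\hat\theta=\mathcal P_0\circ\mathcal P_1\circ\dots\circ\mathcal P_m(0).$$

Let $j$ be the number of indices with $\tau_k\le T$. By (24), the balls $0,\dots,j$ contain $\theta$, so their projections do not increase the distance to $\theta$. Hence

$$|\tilde\theta(t)|\le2c_1(\ell_k/T+\nu_k),\qquad1\le k\le\min\{j+1,m\}.$$

For $k>j+1$ we have $\ell_{j+1}/T+\nu_{j+1}\le2\ell_k/T$. Consequently,

$$|\tilde\theta(t)|\le4c_1\min_k(\ell_k/T+\nu_k).$$

Choose $K$ at least $4c_1$ and at least the diameter of the fixed ball. If $\varepsilon(T)<K$, then (7) follows from (8). Otherwise it follows from the last projection. ∎

### B. Lower bound on the order

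The perturbation can imitate small changes of the parameters.

**Lemma 2.** *Under Assumptions 1 and 2, there are $\rho_0\in(0,\rho]$ and $c_0\ge1$ with the following property. Let $\vartheta\in C^1$ and a constant $\theta$ satisfy $|\vartheta-\theta^\circ|,|\dot\vartheta|,|\theta-\theta^\circ|\le\rho_0$. Then $y=Cx^\vartheta$ is the output of a motion with parameter $\theta$, and for this motion*

$$\int_s^t|Zw|\le c_0\left(e^{-s/c_0}+\sup|\vartheta-\theta|+\int_s^t|\vartheta-\theta|\right). \tag{25}$$

*Proof.* Put $v=G(y,u)(\vartheta-\theta)$, let $\eta$ solve (9) with $\eta(0)=0$, and define

$$x=x^\vartheta+\eta,\qquad\delta=(CD)^{-1}C(v-A\eta). \tag{26}$$

Substitution shows that (26) solves (1) with parameter $\theta$ and the same output. The signals $G$ and $\dot G$ are uniformly bounded along $x^\vartheta$. Hence $v,\dot v,\eta,\dot\eta,\delta,\dot\delta$ are all $O(\rho_0)$, and (26) is a motion for small $\rho_0$.

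Finally, $w=C\bar x$, where $\bar x=x^\vartheta-\varpi-\Omega\theta$ obeys $\dot{\bar x}=A_L\bar x+v$ with $\bar x(0)=x^\circ$. Since $A_L$ is Hurwitz, (25) follows. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $K$, depending only on the system data, $Z$ and $\psi(0)$, such that*

$$N(\psi,\varepsilon)\ge q\,m(\psi,K\varepsilon)-n. \tag{27}$$

*Proof.* Let an observer of order $N$ satisfy (7).

*Step 1: admissible test signals.* Fix a smooth probability density $\varrho$ supported in $(0,1)$. For a step function $\vartheta_0$, put $\vartheta(t)=\int_0^1\varrho(s)\vartheta_0(t+s)\,ds$. If $|\vartheta_0-\theta^\circ|\le h$ and $|\theta-\theta^\circ|\le h$, then $\dot\vartheta=O(h)$ and

$$\int_s^t|\vartheta-\theta|\le2h+\int_s^t|\vartheta_0-\theta|.$$

Choose $h$ small and $t_0$ large, so that Lemma 2 applies and $c_0(e^{-t_0/c_0}+4h)\le\psi(0)/2$. Then the observer driven by $Cx^\vartheta$ must satisfy $|\hat\theta(t)-\theta|\le\varepsilon(T)$ whenever $t-T\ge t_0$ and

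$$\int_{t-\tau}^t|\vartheta_0-\theta|\le\frac{\psi(\tau)}{2c_0}\qquad\forall\tau\in[0,T]. \tag{28}$$

Put $\Gamma=16c_0$ and $K=\max\{2\Gamma,2/h\}$. Call $T$ *active* if $K\varepsilon(T)<1$. Every active $T$ satisfies

$$\psi(T)<4c_0T\varepsilon(T). \tag{29}$$

Indeed, $\psi(\tau)/\tau$ is nonincreasing. If (29) failed, (28) would hold for $\vartheta_0\equiv\theta^\circ$ and both parameters $\theta^\circ\pm2\varepsilon(T)\mathbf e_1$. One estimate cannot be within $\varepsilon(T)$ of both.

*Step 2: separated time scales.* For an active $T$, define

$$I_T=\big\{S\in(0,\infty]:\ \psi(S)\le\Gamma T\varepsilon(T),\quad\psi(S)/S\le\Gamma\varepsilon(T)\big\},$$

with limits taken at $S=\infty$. This is a compact interval of the extended half-line, and it contains $T$ by (29).

For $S\in I_T$, the line $\psi(S)+\tau\psi(S)/S$ majorizes $\psi$ and is at most $KT\varepsilon(T)$ at $\tau=T$. Thus at least $m(\psi,K\varepsilon)$ points are needed to meet all the intervals $I_T$.

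Fix an integer $1\le m\le m(\psi,K\varepsilon)$. By compactness, some finite subfamily of the intervals cannot be met by $m-1$ points. In that subfamily, repeatedly select the interval with the leftmost right endpoint and delete all intervals containing this endpoint. This produces $m$ disjoint intervals $I_{T_1}<\dots<I_{T_m}$.

Write $\varepsilon_k=\varepsilon(T_k)$ and $J_k=T_k\varepsilon_k$, so that $\varepsilon_1\ge\dots\ge\varepsilon_m$. Put $S_1=0$. For $k\ge2$, choose $S_k$ strictly between $I_{T_{k-1}}$ and $I_{T_k}$. By monotonicity and (29),

$$\psi(S_k)>\Gamma J_{k-1},\qquad\psi(S_k)/S_k>\Gamma\varepsilon_k,\qquad J_k>\frac{\psi(S_k)}{4c_0}>4J_{k-1}. \tag{30}$$

*Step 3: two histories with the same state.* Let $v=(v_1,\dots,v_m)\in(\mathbb R^q)^m$ with $\max_k|v_k|=1$. These vectors form a centrally symmetric sphere of dimension $qm-1$.

Starting at $t_0$, place consecutive segments of lengths $T_m,\dots,T_1$, in this order, and let $t_1$ be their end. Set $\vartheta_0=\theta^\circ+2\varepsilon_kv_k$ on the segment of length $T_k$, and $\vartheta_0=\theta^\circ$ outside the segments. The map

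$$v\longmapsto\big(x^\vartheta(t_1),\xi(t_1)\big)\in\mathbb R^{n+N}$$

is continuous.

The Borsuk–Ulam theorem states that a continuous map from a $d$-sphere to $\mathbb R^d$ takes equal values at some antipodal pair. Hence, if $n+N<qm$, some $v$ and $-v$ give the same state at $t_1$. In both cases $\vartheta=\theta^\circ$ after $t_1$, so the two estimates coincide for all $t\ge t_1$.

*Step 4: the estimates must differ.* Choose $k$ with $|v_k|=1$ and put $t=t_1+S_k$. We verify (28) with $T=T_k$ for the history $v$ and the parameter $\theta=\theta^\circ+2\varepsilon_kv_k$.

The window $[t-T_k,t]$ starts no earlier than the $k$th segment, and the integrand vanishes on that segment. This settles the case $k=1$.

Let $k\ge2$. For $\tau\le S_k$, the integral equals $2\varepsilon_k\tau$, which is at most $2\psi(\tau)/\Gamma$ by (30). For $S_k\le\tau\le T_k$, it is at most

$$2\varepsilon_kS_k+4\sum_{j<k}J_j\le\left(2+\frac{16}3\right)\frac{\psi(S_k)}\Gamma\le\frac{\psi(\tau)}{2c_0}.$$

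The same calculation applies to $-v$. The common estimate is therefore within $\varepsilon_k$ of both $\theta^\circ\pm2\varepsilon_kv_k$, which is impossible. Hence $n+N\ge qm$. ∎

From now on, $K$ is the largest of 1 and the constants in Theorems 1 and 2.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) The goal (7) is achievable with finite order and some $\varepsilon(T)\to0$ if and only if $\psi$ is bounded. In that case, order $N_0+2q+3$ gives $\varepsilon(T)=K\sup\psi/T$, and the rate $1/T$ is optimal.*

*(b) Let $\psi(\tau)=1+\tau^\alpha$ with $0<\alpha<1$, and let $\varepsilon(T)=\max\{RT^{\alpha-1},\varepsilon_\theta\}$ with $R>4K$ and $0<\varepsilon_\theta<1/K$. Then*

$$q\,\frac{\alpha\ln\frac1{K\varepsilon_\theta}}{\ln(2KR)}-n\ \le\ N(\psi,\varepsilon)\ \le\ N_0+(2q+3)\left\lceil\frac{\alpha\ln\frac K{\varepsilon_\theta}}{\ln\frac R{4K}}\right\rceil. \tag{31}$$

*Proof.* (a) For bounded $\psi$, apply Theorem 1 with the single line $\ell_1=\sup\psi$, $\nu_1=0$. Optimality of the rate is (29). For unbounded $\psi$, every affine majorant has positive slope. Finitely many of them cannot satisfy (8) for a function tending to zero, so Theorem 2 gives infinite order.

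(b) It is necessary and sufficient to satisfy (8) for

$$R^{1/(1-\alpha)}<T\le(R/\varepsilon_\theta)^{1/(1-\alpha)},$$

an interval of logarithmic length $\ln(1/\varepsilon_\theta)/(1-\alpha)$.

For a majorant $\ell+\nu\tau$, put $S=\ell/\nu$. Then $2\ell\ge S^\alpha$ and $2\nu\ge S^{\alpha-1}$. Within the above interval, this line can satisfy (8) only for

$$S(2R)^{-1/\alpha}\le T\le S(2R)^{1/(1-\alpha)}.$$

Conversely, for $S\ge1$, the majorant $2S^\alpha(1+\tau/S)$ satisfies (8) on the same range with $R/4$ in place of $2R$. Thus, whenever $R>4$ and $\varepsilon_\theta<1$,

$$\frac{\alpha\ln(1/\varepsilon_\theta)}{\ln(2R)}\le m(\psi,\varepsilon)\le\left\lceil\frac{\alpha\ln(1/\varepsilon_\theta)}{\ln(R/4)}\right\rceil.$$

It remains to apply this to $K\varepsilon$ and $\varepsilon/K$. ∎

The obstruction in (a) is caused by the finite order alone. An estimator that stores the whole record can choose $\hat\theta\in D_\theta$ so that $z-\varphi^\top\hat\theta$ satisfies the premise of (7) for the largest $T$. Whenever the premise holds for the true $w$, this gives $|\int_{t-T}^tZ\varphi^\top ds\;\tilde\theta(t)|\le2\psi(T)$. By (5), its error is $O(\psi(T)/T)$ for every envelope.

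### C. Convergence without a prescribed rate

The goal (7) is now replaced by plain convergence. Consider a time-invariant observer

$$\dot\xi=F(\xi,u,y),\qquad\hat\theta=H(\xi,u,y)$$

on a nonempty closed forward-invariant set $\mathcal X\subset\mathbb R^N$. Both maps are continuous, and $F$ is locally Lipschitz in $\xi$. The observer is called *globally exact* for a class of motions if, for every such motion and every $\xi(0)\in\mathcal X$, the state $\xi$ is bounded and $\hat\theta\to\theta$.

Generating a gain $1/t$ by $\dot\gamma=-\gamma^2$ does not give such an observer, since a closed state set then contains $\gamma=0$, where adaptation stops.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) The filters (3), (11) and the law (13), with the additional state*

$$\dot\ell=\beta,\qquad\ell\ge1, \tag{32}$$

*form an observer of order $N_0+2q+4$ that is globally exact for all motions with $\sup_t|\int_0^tZw|<\infty$. If $Z$ is a trigonometric polynomial, this includes every motion whose $\delta$ extends to a bounded signal on $\mathbb R$ with spectrum at a positive distance from the frequencies of $Z$.*

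*(b) Let $u$ be $2\pi$-periodic, and let the first column of $G(y,u(t))$ be a trigonometric polynomial independent of $y$. Then no observer of any finite order is globally exact for all motions in which $\delta$ is an absolutely convergent sum of sinusoids with noninteger frequencies.*

*Proof.* (a) Nonzero initial states of the filters add only exponentially decaying terms. Thus $f$ and its primitive $W$ are bounded, and eventually $|\Phi|\le\Lambda$. As before, $\tilde\theta,e,\gamma,\dot\chi$ are bounded. So $\ell$ grows at most linearly, and the solution exists for all $t$.

Suppose $\ell$ is unbounded. For large $\ell_0$, Lemma 1 applies to an interval on which $\ell$ grows from $\ell_0$ to $2\ell_0$. There $\int\beta=\ell_0$, which contradicts (14) as $\ell_0\to\infty$. Hence $\ell$ is bounded and $\beta$ is integrable. It follows that $\kappa\to0$ and that the forcing term in (17) is integrable.

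If $\int_0^\infty\kappa=\infty$, then (17) gives $\tilde\theta\to0$. Otherwise $\tilde\theta$ has a limit $v$. Suppose $v\ne0$. The primitive of $f/\ell$ is bounded, so (16) holds with another constant in place of 8. Since eventually $v^\top\Phi\tilde\theta\ge|v|^2/2$, the phase makes infinitely many turns of uniformly bounded duration.

The bound (21) used no hypothesis on $f$, and $\dot\chi$ is bounded. Each turn therefore contributes a fixed positive amount to $\int\kappa$. This is a contradiction, so $v=0$.

The last assertion follows from Bohr's inequality: a bounded function whose spectrum avoids a neighborhood of zero has a bounded primitive. Up to an exponentially decaying term, $Zw$ is such a function.

(b) Suppose such an observer exists, and fix its initial state. For a real sequence $c=(c_j)_{j\ge2}$ with $\|c\|_1<\rho_0$, put

$$\vartheta_c(t)=\theta^\circ+\mathbf e_1\sum_{j\ge2}c_j\sin(t/j).$$

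Apply the construction (26) with $\theta=\theta^\circ$, taking for $\eta$ the stationary solution of (9). The same bounds hold, so this gives a motion. Its perturbation is an absolutely convergent sum of sinusoids with frequencies $k\pm1/j$, $k\in\mathbb Z$. Hence the observer driven by $Cx^{\vartheta_c}$ has bounded state, and $\hat\theta\to\theta^\circ$.

By continuous dependence, the sets $\{c:\sup_t|\xi(t)|\le B\}$, $B\in\mathbb N$, are closed in the open ball $\|c\|_1<\rho_0$. They cover it, so by Baire's theorem one of them has an interior point. Thus there are a finitely supported $c^*$ and $\epsilon>0$ such that $\xi$ is bounded uniformly in $j$ for the signals

$$\vartheta_j(t)=\vartheta_{c^*}(t)+\epsilon\,\mathbf e_1\sin(t/j).$$

Let $T_*$ be a common period of $u$ and $\vartheta_{c^*}$. For each $j$, choose a multiple $t_j$ of $T_*$ within $T_*$ of a maximum of $\sin(t/j)$. Choose it so late that $|\hat\theta(t)-\theta^\circ|\le1/j$ for all $t\ge t_j$.

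Along a subsequence, the states $(x^{\vartheta_j}(t_j),\xi(t_j))$ converge. The shifted solutions then converge locally uniformly to a solution with parameter signal $\vartheta_{c^*}+\epsilon\mathbf e_1$. Its observer state lies in $\mathcal X$, its system state keeps the margin $\rho$ in $D_x$, and its estimate is identically $\theta^\circ$.

Apply (26) to this solution, now with $\theta=\theta^\circ+\epsilon\mathbf e_1$ and again with stationary $\eta$. The result is a motion with the same output, whose perturbation is a finite sum of sinusoids with noninteger frequencies. Global exactness requires $\hat\theta\to\theta^\circ+\epsilon\mathbf e_1$, a contradiction. ∎

For every perturbation in (b), $Zw$ is asymptotically almost periodic with zero mean. The independence condition therefore holds, even uniformly in time. Thus independence alone does not allow the residual error to be removed by a time-invariant finite-dimensional observer that has bounded state and converges from every initial state.

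## IV. Example

The assumptions are checked analytically for the Duffing oscillator used in [3], here with a small input amplitude $U$:

$$\dot x_1=x_2+\delta,\qquad\dot x_2=x_1-0.2x_2+\theta_1U\cos t-\theta_2y^3,\qquad y=x_1.$$

Take $\theta^\circ=(1,3)^\top$. Assumption 1 holds with $P=I$, $M=1$ and $L=(-1,-2)^\top$.

For $U=0$ and $\delta=0$, the equilibrium $(1/\sqrt3,0)$ has the characteristic polynomial $s^2+0.2s+2$. Let $D_x$ be a small ball around it on which the system is contracting in a quadratic norm. For small $U>0$, there is an exponentially stable periodic motion inside $D_x$, which gives Assumption 2.

Along this motion, the first harmonics of $U\cos t$ and $-y^3$ have the complex amplitudes

$$U\qquad\text{and}\qquad-\frac U{1+0.2i}+O(U^2).$$

They are linearly independent over $\mathbb R$, and the filter (3) multiplies both by the same nonzero number. Hence the mean $\bar\Phi$ of $(\cos t,\sin t)^\top\varphi^\top$ is invertible.

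Augment $u$ with $\sin t$ and put $Z=4\bar\Phi^{-1}(\cos t,\sin t)^\top$. Let $D_\theta$ be a sufficiently small ball around $\theta^\circ$, and let $\delta_{\max}$ be small. Then, after a common time, all motions stay close enough to the periodic one for (5) to hold.

Theorem 3 and (10) now give an observer of order 21 that reconstructs $x$ and $\theta$ with errors tending to zero. It works for every admissible perturbation whose spectrum is separated from $\pm1$, including sums of any number of unknown sinusoids with other frequencies. No finite-dimensional observer is globally exact if the class also includes all admissible absolutely convergent sums whose noninteger frequencies accumulate at $\pm1$.

## V. Conclusion

Under Assumptions 1–3, the minimal order of an observer satisfying (7) has been determined up to constants by the number of lines in (8). With a bounded envelope, a time-invariant observer of fixed order attains the optimal rate $1/T$ without a delay line or a residual error. With any unbounded envelope, no finite order gives an error bound that tends to zero.

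Two questions remain open. The first is the exact number of states needed per line, for which the bounds $q$ and $2q+3$ were obtained. The second concerns the premise of (7), which restricts only the windows ending at the current time, as the independence condition of [3] does. The proof of Theorem 2 uses this feature. It does not cover the weaker goal in which the error bound is required only when every subinterval of the window obeys the envelope. Theorem 3 does not depend on this distinction.
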